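# Gradient flow for quantum observables without singular controls: convergence or escape to infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Rabitz stated that, for a controllable closed quantum system with simple spectra and no singular controls, every solution of the gradient flow of an observable converges, and almost every solution converges to a maximum. We show that the first assertion is false: a two-level system satisfying all their assumptions has a solution whose $L^2$ norm tends to infinity. We also give a short proof of a corrected theorem. If there are no singular controls, every solution which does not tend to infinity converges exponentially to a critical point, and this point is a global maximum except for a meagre, Gaussian null set of initial conditions. The proof needs no assumption on the spectra, no Morse–Bott lemma and no stable manifold theorem. We do not decide whether, under the original assumptions, escape to infinity is itself exceptional.

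## I. Introduction

A basic task in quantum control is to shape an external field so that the expectation of an observable at a prescribed time is as large as possible. This is commonly done by gradient ascent on the field; see the review [6]. The usual explanation for the success of the method is that, without singular controls, every local maximum of the cost is global. Whether the ascent approaches a critical point at all is a separate question, because the space of controls is not compact. It is the subject of this paper.

Fix $T>0$, two matrices $H_0,H_1\in\mathfrak{su}(n)$, and two Hermitian matrices: the initial state $\rho_0$ and the observable $\theta$. A control $u\in\mathcal H:=L^2([0,T],\mathbb R)$ determines a propagator $U_u(\cdot)$ in $\mathrm{SU}(n)$ through

$$\dot U_u(t)=(H_0+u(t)H_1)U_u(t),\qquad U_u(0)=\mathrm{Id}.\tag{1}$$

The state $U_u(t)\rho_0U_u(t)^\dagger$ stays in the compact manifold $\mathcal O:=\{U\rho_0U^\dagger: U\in \mathrm{SU}(n)\}$. We write

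$$E(u):=U_u(T)\rho_0U_u(T)^\dagger,\qquad J(\rho):=\operatorname{tr}(\rho\theta)$$

for the end-point map and the expectation of $\theta$.

**Problem 1.** Maximize $\mathcal J:=J\circ E$ over $\mathcal H$.

The associated gradient flow is

$$\Pi'(s)=\nabla\mathcal J(\Pi(s)),\qquad \Pi(0)=u_0.\tag{2}$$

Long and Rabitz [12] study it under three assumptions.

- **(H0)** System (1) is controllable. We take this in the strong sense that $u\mapsto U_u(T)$ maps $\mathcal H$ onto $\mathrm{SU}(n)$.
- **(H1)** The eigenvalues of $\rho_0$ and of $\theta$ are simple.
- **(H2)** Every control $u$ is *regular*, that is, $dE(u)$ maps $\mathcal H$ onto $T_{E(u)}\mathcal O$.

Their main result [12, Th. III.9] asserts that

- **(a)** every solution of (2) converges to a critical point of $\mathcal J$;
- **(b)** for almost every $u_0$, the solution converges to a solution of Problem 1.

This theorem cannot be proved as stated, because **(a) is false**. Say that a solution *escapes* if $\|\Pi(s)\|\to\infty$. Theorem III.2 gives an escaping solution under (H0)–(H2), for fixed $2\times2$ matrices and arbitrarily large $T$.

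Theorem III.1 shows that escape is the only obstruction. Under (H2) alone, (a) and (b) hold for the solutions which do not escape. This restriction is necessary for convergence, and the proof in [12] uses it tacitly. Assertion (b) without the restriction is neither proved nor disproved here.

**Remark I.1.** Our tools are classical. Convergence comes from the length estimate of Łojasiewicz, with the trapping argument found for instance in [1]. Łojasiewicz inequalities were applied to control problems with an $L^2$ penalty in [3], [17]. Saddles are treated by a cone condition from invariant manifold theory [2], followed by a countable covering as in [11], [13]; see [20] for Banach spaces. The counterexample is a linking argument in the sense of [16]. The related continuation method is already known to require estimates for large controls in addition to regularity [7], [18].

Section II proves two facts about $J$ and one estimate on $dE$. Section III contains the corrected theorem and the counterexample. Section IV concludes, and the Appendix checks the controllability of the example.

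## II. Preliminary results

Matrices carry the Hilbert–Schmidt norm. Controls carry the $L^2$ norm and inner product $(\cdot,\cdot)$.

### A. The cost on the unitary orbit

The tangent space to the orbit is $T_\rho\mathcal O=\{[\Xi,\rho]:\Xi\in\mathfrak{su}(n)\}$. For Hermitian $X$ we have

$$\operatorname{tr}(X[\Xi,\rho])=\operatorname{tr}(\Xi[\rho,X]),\qquad [\rho,X]\in\mathfrak{su}(n).\tag{3}$$

Hence the linear form $\operatorname{tr}(X\,\cdot)$ vanishes on $T_\rho\mathcal O$ if and only if $[\rho,X]=0$. In particular, the critical points of $J$ are the states commuting with $\theta$.

**Lemma II.1.** There exist a finite set $V\subset\mathbb R$ and a constant $C$ such that

$$\operatorname{dist}(J(\rho),V)\le C\,\|[\rho,\theta]\|^2\qquad\text{for all }\rho\in\mathcal O.$$

*Proof of Lemma II.1.* If $P,Q$ are orthogonal projections, the eigenvalues $a_i$ of $PQP$ lie in $[0,1]$. Since $\min(a_i,1-a_i)\le2a_i(1-a_i)$,

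$$\operatorname{dist}(\operatorname{tr}PQ,\{0,\dots,n\})\le\sum_i2a_i(1-a_i)=2\operatorname{tr}(PQ-PQPQ)=\|[P,Q]\|^2.$$

Let $\rho=\sum_j\lambda_jP_j$ and $\theta=\sum_l\mu_lQ_l$ be the spectral decompositions. Each $Q_l$ is a polynomial in $\theta$. Each $P_j$ is a polynomial in $\rho$, with the same coefficients for all $\rho\in\mathcal O$. The Leibniz rule therefore gives $\|[P_j,Q_l]\|\le C_1\|[\rho,\theta]\|$, with $C_1$ independent of $\rho$.

As $J(\rho)=\sum_{j,l}\lambda_j\mu_l\operatorname{tr}P_jQ_l$, we can take for $V$ the set of sums $\sum_{j,l}\lambda_j\mu_lm_{jl}$ with $m_{jl}\in\{0,\dots,n\}$. ∎

The next fact is well known (cf. [5], [10, Ch. 1]).

**Lemma II.2.** At a critical point of $J$ which is not a global maximum, the Hessian form of $J$ takes a positive value.

*Proof of Lemma II.2.* Let $\rho$ be critical. Diagonalize $\rho$ and $\theta$ in a common orthonormal basis, with entries $\lambda_1,\dots,\lambda_n$ and $\mu_1,\dots,\mu_n$. Conjugating $\rho$ by a rotation of angle $\varepsilon$ in the coordinate plane $(j,l)$ adds

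$$-(\lambda_j-\lambda_l)(\mu_j-\mu_l)\sin^2\varepsilon$$

to $J$. If the Hessian takes no positive value, the two lists are thus similarly ordered. Then $J(\rho)=\sum_j\lambda_j^\downarrow\mu_j^\downarrow$, where the arrows denote decreasing rearrangement. This applies in particular to a global maximum, so this number is $\max J$. ∎

### B. The end-point map on bounded sets

Put $A_u(t):=U_u(t)^\dagger H_1U_u(t)$. The matrix $W=U_u^\dagger U_{u+v}$ solves $\dot W=vA_uW$, $W(0)=\mathrm{Id}$. Its Dyson series shows that $u\mapsto U_u$ is smooth from $\mathcal H$ to $C([0,T],\mathbb C^{n\times n})$, and that

$$dE(u)v=U_u(T)\Big[\int_0^Tv(t)A_u(t)\,dt,\ \rho_0\Big]U_u(T)^\dagger.$$

Let $\mathfrak p:=\{[\rho_0,X]:X\text{ Hermitian}\}$. For $\Omega\in\mathfrak p$, define the real-valued switching function $\Phi_{u,\Omega}(t):=\operatorname{tr}(A_u(t)\Omega)$. By (3),

$$\operatorname{tr}\big(U_u(T)XU_u(T)^\dagger\,dE(u)v\big)=(\Phi_{u,[\rho_0,X]},v).$$

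A control is regular exactly when no nonzero linear form on $T_{E(u)}\mathcal O$ annihilates the image of $dE(u)$. Therefore

$$u\text{ is regular}\iff\Phi_{u,\Omega}\not\equiv0\ \text{ for all }\Omega\in\mathfrak p\setminus\{0\}.\tag{4}$$

The choice $X=U_u(T)^\dagger\theta U_u(T)$ gives

$$\nabla\mathcal J(u)=\Phi_{u,\Omega},\qquad\Omega=U_u(T)^\dagger[E(u),\theta]U_u(T)\in\mathfrak p.\tag{5}$$

The following estimate rests on the weak continuity of $u\mapsto U_u$, a standard property (cf. [19]) whose proof we include.

**Lemma II.3.** Assume (H2). For every $R>0$ there is $c_R>0$ such that

$$\|\nabla\mathcal J(u)\|\ge c_R\|[E(u),\theta]\|\qquad\text{whenever }\|u\|\le R.$$

*Proof of Lemma II.3.* Otherwise (5) yields controls $u_\nu$ with $\|u_\nu\|\le R$ and unit vectors $\Omega_\nu\in\mathfrak p$ with $\|\Phi_{u_\nu,\Omega_\nu}\|\to0$. The curves $U_{u_\nu}$ are unitary and their derivatives are bounded in $L^2$, so they are equicontinuous. Along a subsequence, $u_\nu\rightharpoonup u$ weakly, $\Omega_\nu\to\Omega\ne0$, and $U_{u_\nu}$ converges uniformly.

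Passing to the limit in the integral form of (1) identifies the last limit as $U_u$. Hence $\Phi_{u,\Omega}\equiv0$, which contradicts (4). ∎

## III. Gradient flow in $\mathcal H$

### A. General properties

By (5), the smooth vector field $\nabla\mathcal J$ is bounded. So $\mathcal J$ is Lipschitz, and (2) defines a flow $(\phi_s)_{s\in\mathbb R}$ of diffeomorphisms of $\mathcal H$. Along a solution,

$$\frac{d}{ds}\mathcal J(\Pi(s))=\|\Pi'(s)\|^2\ge0.\tag{6}$$

There is no Lebesgue measure on $\mathcal H$, and "almost all" is not defined in [12]. We use both a topological and a probabilistic meaning.

**Definition III.1.** A subset of $\mathcal H$ is *negligible* if it is meagre and is null for every nondegenerate Gaussian measure on $\mathcal H$.

We need only one property of such a measure: in a suitable orthonormal basis, the coordinates are independent random variables with densities.

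### B. Convergence in the absence of singular controls

**Theorem III.1.** Assume (H2).

1. Every solution of (2) either escapes or converges in $\mathcal H$, exponentially fast, to a critical point of $\mathcal J$.
2. For $u_0$ outside a negligible set, the solution either escapes or converges to a solution of Problem 1.

*Proof of Theorem III.1, part 1.* By (6), $\mathcal J(\Pi(s))$ increases to a finite limit $\ell$. Put $h(s):=\ell-\mathcal J(\Pi(s))$, so that $h'=-\|\Pi'\|^2$. If $h$ vanishes at some time, the solution is constant. We may thus assume $h>0$.

For large $s$ we have $h(s)\le\operatorname{dist}(\mathcal J(\Pi(s)),V)$. Indeed, if $\ell\in V$ the two sides are eventually equal. If $\ell\notin V$, the left side tends to zero and the right side has a positive limit.

Suppose that the solution does not escape. Choose $R$ such that $\|\Pi(s)\|\le R-1$ for arbitrarily large $s$. Lemmas II.1 and II.3 give $K>0$ such that $\sqrt h\le K\|\Pi'\|$ at all large times at which $\|\Pi\|\le R$. At those times,

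$$\|\Pi'\|=\frac{-h'}{\|\Pi'\|}\le-2K(\sqrt h)',\qquad h'\le-\frac{h}{K^2}.\tag{7}$$

Take a large $s_0$ with $\|\Pi(s_0)\|\le R-1$ and $2K\sqrt{h(s_0)}<1$. By (7), as long as the solution stays in the ball of radius $R$, the length it travels after $s_0$ is less than $1$. It therefore never reaches the boundary of that ball, and (7) holds for all $s\ge s_0$.

So $\Pi$ has finite length and converges to some $u_\infty$, with

$$\|\Pi(s)-u_\infty\|\le2K\sqrt{h(s)}\le e^{-(s-s_0)/(2K^2)}\qquad(s\ge s_0).$$

Finally, $\|\nabla\mathcal J(\Pi(s))\|$ is integrable and tends to $\|\nabla\mathcal J(u_\infty)\|$, which must be zero. ∎

*Proof of Theorem III.1, part 2.* Let $u_*$ be a critical point of $\mathcal J$ which does not solve Problem 1. By (H2), $E(u_*)$ is a critical point of $J$, and it is not a global maximum. The Hessian $\mathcal A$ of $\mathcal J$ at $u_*$ is the pull-back of the Hessian of $J$ by the surjection $dE(u_*)$. So $\mathcal A$ is self-adjoint of finite rank, and by Lemma II.2 it has a positive eigenvalue.

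Let $\lambda$ be the smallest positive eigenvalue. Write $z=z_++z_-$, where $z_+$ is the orthogonal projection of $z\in\mathcal H$ on the sum of the eigenspaces with positive eigenvalue, and set

$$q(z):=\|z_+\|^2-\|z_-\|^2.$$

Choose a closed ball $B$ centered at $u_*$ on which $\|\nabla^2\mathcal J-\mathcal A\|\le\lambda/2$ in operator norm. For $m\in\mathbb N$, consider the closed set

$$S_{B,m}:=\{u:\ \phi_s(u)\in B\text{ for all }s\ge m\}.$$

Since $\mathcal H$ is separable, the interiors of countably many such balls cover all the points $u_*$. By part 1, it suffices to show that each $S:=S_{B,m}$ is negligible.

Let $u,\tilde u\in S$ and $z(s):=\phi_s(\tilde u)-\phi_s(u)$. For $s\ge m$ we have $z'=\mathcal Az+r$ with $\|r\|\le\frac\lambda2\|z\|$. Hence

$$\frac d{ds}q(z)=2(z_+-z_-,\mathcal Az+r)\ge2\lambda\|z_+\|^2-\lambda\|z\|^2=\lambda q(z).$$

As $z$ stays bounded, $q(z(m))$ cannot be positive. That is,

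$$q(\phi_m(\tilde u)-\phi_m(u))\le0\qquad\text{for all }u,\tilde u\in S.\tag{8}$$

Now fix a nondegenerate Gaussian measure, an orthonormal basis in which its coordinates are independent, and a point $a\in S$. The cone $\{q>0\}$ is open and nonempty, and $d\phi_m(a)$ is invertible. So there is a finite linear combination $v$ of basis vectors such that $d\phi_m(a)v$ lies in an open ball $G\subset\{q>0\}$. By continuity, $d\phi_m(u)v\in G$ for all $u$ in a closed ball $N$ centered at $a$.

If $u$ and $u+tv$ belong to $N$ and $t\neq0$, convexity gives

$$\frac{\phi_m(u+tv)-\phi_m(u)}t=\int_0^1d\phi_m(u+\xi tv)v\,d\xi\in G.$$

By (8), these two points cannot both be in $S$. The closed set $S\cap N$ thus meets each line parallel to $v$ at most once. It is therefore nowhere dense. It is also null: condition on the coordinates which do not occur in $v$, and apply Fubini's theorem to the finitely many others.

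Countably many such sets cover $S$, so $S$ is meagre and null for the chosen measure. ∎

### C. A solution which escapes

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices, and let $\tau:=\pi/(2\sqrt2)$.

**Theorem III.2.** Let $k\ge6$ be an even integer, let $T=\tau+k\pi$, and take

$$H_0=-\tfrac i2\sigma_3,\qquad H_1=-\tfrac i2\sigma_1,\qquad\rho_0=\tfrac12\Big(\mathrm{Id}+\frac{\sigma_3-\sigma_1}{\sqrt2}\Big),\qquad\theta=\sigma_1.$$

Then (H0), (H1) and (H2) hold, and the critical values of $\mathcal J$ are $\pm1$. However, for some piecewise constant $u_0$, the solution of (2) satisfies

$$0\le\mathcal J(\Pi(s))\le\tfrac12\qquad\text{for all }s\ge0.$$

This solution stays at a positive distance from the set of critical points, and it escapes.

The idea is as follows. A state which visits two opposite poles of the Bloch sphere alternately, $k$ times in all, has too little time left to reach the target. We construct a compact family of controls which, under any continuous ascent, always keeps a member making these visits. The tool is the homotopy invariance of the Brouwer degree [8, Ch. VIII, §4], in the following form.

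**Lemma III.3.** Let $D\subset\mathbb R^d$ be bounded and open, let $Y$ be an oriented smooth $d$-manifold without boundary, and let $p\in Y$. Let $(s,y)\mapsto F_s(y)$ be continuous from $[0,\infty)\times\overline D$ to $Y$, with $p\notin F_s(\partial D)$ for all $s$. Suppose that $F_0^{-1}(p)$ is a single point, near which $F_0$ is $C^1$ with invertible differential. Then $p\in F_s(D)$ for all $s$.

Indeed, the degree of $F_s$ over $p$ equals $\pm1$ at $s=0$ and does not depend on $s$.

*Proof of Theorem III.2.* Write the state as $\frac12(\mathrm{Id}+x\cdot\sigma)$ with $x\in S^2$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. The trajectory $x=x_u$ of a control $u$ solves

$$\dot x_1=-x_2,\qquad\dot x_2=x_1-ux_3,\qquad\dot x_3=ux_2,\tag{9}$$

with $x(0)=(e_3-e_1)/\sqrt2$. The cost is $\mathcal J(u)=x_1(T)$.

*Step 1: the assumptions.* (H1) is clear, and (H0) is proved in the Appendix.

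For (H2), an element of $\mathfrak p$ has the form $\Omega=i\,w(0)\cdot\sigma$ with $w(0)\perp x(0)$. Then $U_u(t)\Omega U_u(t)^\dagger=i\,w(t)\cdot\sigma$, where $w$ solves (9), and $\Phi_{u,\Omega}=w_1$. If $w_1\equiv0$, then $w_2=-\dot w_1\equiv0$. So $w(0)$ is parallel to $e_3$ and orthogonal to $x(0)$, hence zero. By (4), every control is regular.

Consequently, $u$ is critical if and only if $x_u(T)=\pm e_1$, that is, $\mathcal J(u)=\pm1$.

*Step 2: a speed limit.* Let $p_j:=(-1)^{j-1}e_1$ for $j=1,\dots,k$, so that $p_k=-e_1$. We claim that, for every $u\in\mathcal H$ and $0\le t_1\le\dots\le t_k\le T$,

$$x_u(t_j)=p_j\ \text{ for all }j\quad\Longrightarrow\quad\mathcal J(u)<\tfrac12.\tag{10}$$

By (9), $|\dot x_1|\le\sqrt{1-x_1^2}$. The angle $\alpha:=\arccos x_1$ is therefore $1$-Lipschitz, whatever the control. Since $\alpha(0)=3\pi/4$, the visits force $t_k\ge3\pi/4+(k-1)\pi$. Thus $T-t_k\le\tau+\pi/4<2\pi/3$. As $\alpha(t_k)=\pi$, we obtain $\alpha(T)>\pi/3$, which proves (10).

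*Step 3: a family of controls.* For $c\in\mathbb R^k$, put

$$\omega_j:=\sqrt{1+c_j^2},\qquad g(c):=\sum_{j=1}^k\Big(\pi-\frac\pi{\omega_j}\Big).$$

The set $\Gamma:=\{c:g(c)<\pi/2\}$ is open and contains $0$. It is bounded, since $\omega_j<2$ on $\Gamma$. For $c\in\overline\Gamma$, let $u^c$ take successively

- the value $1$, for a time $\tau$;
- the value $c_j$, for a time $\pi/\omega_j$, where $j=1,\dots,k$;
- the value $0$, for a time $g(c)$.

The durations add up to $T$, and $c\mapsto u^c$ is continuous into $\mathcal H$.

We solve (9) piece by piece. On the first piece, $x(t)=\cos(\sqrt2t)\,x(0)-\sin(\sqrt2t)\,e_2$, which ends at $-e_2$. The piece with value $c_j$ starts at time $b_j:=\tau+\sum_{l<j}\pi/\omega_l$. On it, the state describes the half circle

$$x(t)=(-1)^{j-1}\Big(\sin\beta\ \frac{e_1-c_je_3}{\omega_j}-\cos\beta\ e_2\Big),\qquad\beta=\omega_j(t-b_j)\in[0,\pi].\tag{11}$$

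Since $k$ is even, the last piece starts at $-e_2$. On it, $x=\sin\beta\,e_1-\cos\beta\,e_2$ with $0\le\beta\le g(c)$. Hence $\mathcal J(u^c)=\sin g(c)$. By (6), for all $s\ge0$,

$$\mathcal J(\phi_s(u^c))\ge0\ \text{ for }c\in\overline\Gamma,\qquad\mathcal J(\phi_s(u^c))=1\ \text{ for }c\in\partial\Gamma.\tag{12}$$

*Step 4: the visits persist.* Let $\Delta:=\{0<t_1<\dots<t_k<T\}$, $D:=\Gamma\times\Delta$, $Y:=(S^2)^k$ and $p:=(p_1,\dots,p_k)$. Define the continuous homotopy

$$F_s(c,t_1,\dots,t_k):=\big(x_{\phi_s(u^c)}(t_1),\dots,x_{\phi_s(u^c)}(t_k)\big).$$

Suppose that $F_s=p$ at a point of $\overline D$. Then:

- $c\notin\partial\Gamma$, by (10) and (12);
- $t_1\ne0$, because $x(0)\ne e_1$;
- $t_j\ne t_{j+1}$, because $p_j\ne p_{j+1}$;
- $t_k\ne T$, because otherwise $\mathcal J(\phi_s(u^c))=-1$, contrary to (12).

Thus $p\notin F_s(\partial D)$.

Now take $s=0$ and $c\in\Gamma$. By Step 3, the trajectory of $u^c$ is at $\pm e_1$ exactly at the midpoints of those half circles (11) for which $c_j=0$. So $F_0^{-1}(p)$ is the single point

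$$c=0,\qquad t_j=\tau+(j-\tfrac12)\pi.$$

Near this point, $F_0$ is given by (11) and is smooth. The functions $\omega_j$ and $b_j$ have zero differential at $c=0$. The $j$-th component of $dF_0$ at this point is therefore

$$(-1)^{j-1}(e_2\,dt_j-e_3\,dc_j).$$

Since $e_2,e_3$ span $T_{p_j}S^2$, the differential is invertible. Lemma III.3 gives $p\in F_s(D)$ for every $s\ge0$.

*Step 5: conclusion.* By Step 4 and (10), the compact sets

$$\Gamma_s:=\{c\in\overline\Gamma:\ \mathcal J(\phi_s(u^c))\le\tfrac12\}$$

are nonempty. By (6), they decrease as $s$ grows, so they have a common point $c$. Together with (12), this gives $0\le\mathcal J(\Pi(s))\le\frac12$ for the solution starting from $u_0:=u^c$.

Since $\mathcal J$ is Lipschitz and equals $\pm1$ at its critical points, this solution stays at a positive distance from them. By Theorem III.1, it escapes. ∎

**Remark III.1.** To obtain the bound $\mathcal J\le\frac12$, we used only that $\phi_s(u)$ is continuous in $(s,u)$, that $\phi_0$ is the identity, and that $\mathcal J(\phi_s(u))$ is nondecreasing in $s\ge0$. No other ascent flow with these properties can restore (a).

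**Remark III.2.** System (9) is the Landau–Zener system, which Pechen and Il'in proved to have no suboptimal local maxima [14]. The regularity check in Step 1 is essentially their computation; see also [15]. The family (11) is modeled on the broken geodesics used in the Morse theory of loop spaces [4]. For the relation between loop spaces and sets of controls when the final time is free, see [9].

### D. Comments on the original statement

The argument of [12] fails at its Proposition III.4. There, $\nabla\mathcal J(\Pi(s))\to0$ is taken to imply that $\Pi(s)$ approaches the critical set, and Theorem III.2 contradicts this conclusion. The proof of the main theorem in [12] then places the solution, at large times, in a small neighborhood of one critical point. This presupposes that the solution does not escape.

Theorem III.1 obtains both conclusions from non-escape alone, removes (H0) and (H1), and adds a rate. It needs neither the invariant metric on $\mathcal O$, nor the manifold structure of the critical set, nor the signature of the Hessian, nor a Morse–Bott normal form. Avoiding the normal form also removes a second difficulty: a Morse–Bott chart need not be an isometry, so it need not carry one gradient flow to the other.

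By Theorem III.1, assertion (b), understood through Definition III.1, is equivalent to the negligibility of the set of initial conditions whose solutions escape. Theorem III.2 shows only that this set can be nonempty.

A proof of (b) would need more from (H0) than the Lie algebra rank condition. To see this, keep the matrices of Theorem III.2 and take $T<3\pi/4$. The rank condition, (H1) and (H2) still hold, but the speed limit gives $\mathcal J<1$ everywhere. The only possible critical value is then $-1$, so every nonconstant solution escapes.

## IV. Conclusion

Without singular controls, a solution of the gradient flow either tends to infinity in $L^2$ or converges exponentially. In the second case the limit is a global maximum, except for a negligible set of initial conditions. The first case does occur, even for a two-level system with simple spectra which is controllable at the given final time. It remains to determine whether, under (H0)–(H2), it can occur for a non-negligible set of initial conditions.

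## Appendix: Proof of (H0) in Theorem III.2

The matrices $X_\pm:=(H_0\pm H_1)/\sqrt2$ generate unit-speed rotations about the orthogonal axes $(e_3\pm e_1)/\sqrt2$. By the Euler angle decomposition, every element of $\mathrm{SU}(2)$ can be written as

$$e^{a_1X_+}e^{a_2X_-}e^{a_3X_+},\qquad0\le a_1\le2\pi,\quad0\le a_2\le\pi,\quad0\le a_3\le4\pi.$$

This element is reached by applying the controls $1,-1,1$ for the times $a_3/\sqrt2$, $a_2/\sqrt2$, $a_1/\sqrt2$. The total duration is at most $7\pi/\sqrt2<T$.

During the remaining time $r>0$, apply a constant control $\kappa$ such that $r\sqrt{1+\kappa^2}\in4\pi\mathbb Z$. Its propagator $e^{r(H_0+\kappa H_1)}$ is the identity. Hence $U_u(T)$ is the prescribed element. ∎
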